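\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\begin{document}

\title{Faster FPT Approximation Schemes for Maximizing $p$-superseparable Submodular Functions, with a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skowron showed that a non-decreasing, submodular, $p$-superseparable function can be maximized over sets of size $K$, within a factor of $1-\eps$, in time roughly $(ep/\eps)^K$. We lower the base of this exponential and determine its optimal value in the value oracle model, up to an absolute constant factor. With $L=(p-1)/\eps$, the optimal base is $\Theta(L/\ln L)$ if $e\eps\ln L<1$, and $\Theta(p^{1-e\eps})$ otherwise. The algorithm is deterministic, and the lower bound is unconditional and allows randomization. A second, randomized algorithm attains the same base under an arbitrary matroid constraint and under a knapsack constraint, the two extensions that Skowron left open.
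\end{abstract}

\section{Introduction}

We ask how much time is needed to find a nearly optimal solution to a submodular maximization problem. The input is a non-negative, non-decreasing, submodular function $v\colon 2^X\to\reals$ on $n$ elements, accessed through a value oracle. We look for a set of at most $K$ elements whose value is at least $1-\eps$ times the best possible.

For $\eps\ge 1/e$ the greedy algorithm suffices~\cite{NWF}. For smaller $\eps$ no algorithm makes only $f(K)\cdot\poly(n)$ queries~\cite{NW}, so a fixed parameter tractable (FPT) approximation scheme needs an assumption on $v$. Skowron~\cite{Sko} proposed $p$-superseparability, which says that the total overlap of all elements with a set $S$ is at most $p\cdot v(S)$. This property holds, with small $p$, in several covering, voting and matching problems. His main result~\cite[Theorem~1]{Sko} is that for such functions it is enough to try all $K$-subsets of the $\lceil pK/\eps+K\rceil$ individually most valuable elements. This takes time
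\[
\binom{\lceil pK/\eps+K\rceil}{K}\cdot\poly(n),
\]
which is exponential in $K$ with a base of about $ep/\eps$.

Most related work concerns coverage functions in which each point lies in at most $p$ sets, a special case first treated by Skowron and Faliszewski~\cite{SF}. Manurangsi~\cite{Man} obtained time $O(1/\eps)^K$ for graphs, and Inamdar et al.~\cite{Ina} gave a randomized algorithm with base $2p/\eps$. Under a matroid constraint, Sellier~\cite{Sel}, following Huang and Sellier~\cite{HS}, obtained time $(p/\eps)^{O(K)}$. There are also schemes for biclique-free set systems~\cite{Jain} and for set systems of bounded VC dimension (see~\cite{BCM}), whose bases grow with $K$. For general $p$-superseparable functions, Cervenjak et al.~\cite{CGW} designed parallel algorithms with ratio close to $1-1/e$. We know of no approximation scheme for this class that is faster than Skowron's, and of none that handles matroid or knapsack constraints.

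Our main contribution is to identify the right base. For $p\ge2$ and $0<\eps<1/e$ let
\begin{equation}\label{eq:beta}
L=\frac{p-1}{\eps},\qquad
\beta=\begin{cases}
L/\ln L & \text{if } e\eps\ln L<1 \quad\text{(the \emph{fine regime})},\\
p^{1-e\eps} & \text{if } e\eps\ln L\ge1 \quad\text{(the \emph{coarse regime})}.
\end{cases}
\end{equation}
Under Skowron's assumptions we give a deterministic scheme that runs in time $(14\beta)^K\poly(n)$ (Theorem~\ref{thm:card}). Its base is also at most $(1+o(1))L/\ln L$ as $L\to\infty$, so it is smaller than the previous base by an unbounded factor. The gain is visible for small parameters too: for $p=3$ and $\eps=0.1$ the base drops from about $83$ to below $11$. Conversely, every algorithm needs $(\beta/120)^K/(4L^2)-1$ queries, already when $n\le LK$ (Theorem~\ref{thm:lower}). Finally, the base $O(\beta)$ can be attained, with randomization, under any matroid of rank $K$ (Theorem~\ref{thm:matroid}) and under a knapsack constraint (Theorem~\ref{thm:knap}). These two extensions were proposed in the conclusions of~\cite{Sko}. The matroid scheme improves on the base of Sellier's deterministic scheme even for coverage functions.

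We build on several earlier ideas. Enumerating a part of the solution and completing it greedily is due to Nemhauser and Wolsey~\cite{NW}, and the exponent $1-e\eps$ comes from their trade-off for general functions (see also~\cite{SF}). Running their algorithm on Skowron's candidate set does not give our bounds. It leaves the base at $\Theta(p/\eps)$ for fixed $p$, and at $\Theta((p\ln p)^{1-e\eps})$ for fixed $\eps$. Our first algorithm instead ties the number of candidates to the number of greedy steps. Our second algorithm computes the greedy base of a random sample, an operation studied by Karger, Klein and Tarjan~\cite{KKT} and by Karger~\cite{Kar}. Its analysis perturbs an optimal solution at random, as in~\cite{Man,Sel}. It then uses the abundance of nearly optimal solutions to beat exhaustive search, a principle also used for \textsc{Max-$k$-Sat}~\cite{Buh}. Our hard instances are modeled on those of~\cite{NW}, mixed with an additive function as in the work of Sviridenko, Vondr\'ak and Ward~\cite{SVW}.

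\section{Notation and Definitions}\label{sec:prelims}

Let $X$ be a set of $n$ elements. For $v\colon2^X\to\reals$ we write $v(x\mid S)=v(S\cup\{x\})-v(S)$. The function is \emph{submodular} if $v(x\mid S)\ge v(x\mid T)$ whenever $S\subseteq T$ and $x\notin T$. Unless we say otherwise, $v$ is non-negative, non-decreasing and submodular. Oracle calls, arithmetic operations and biased coin tosses take unit time.

\begin{definition}[Skowron~\cite{Sko}]\label{def:sep}
The function $v$ is \emph{$p$-superseparable} if every $S\subseteq X$ satisfies
\[
\sum_{x\in X}\big(v(\{x\})-v(x\mid S)\big)\le p\cdot v(S).
\]
\end{definition}

\begin{example}\label{ex:cover}
In \textsc{MaxWeightCover} the members of $X$ are sets of weighted points, and $v(S)$ is the weight of the points covered by $S$. Here $v(\{x\})-v(x\mid S)$ is the weight covered by both $x$ and $S$. If no point lies in more than $p$ sets, then $v$ is $p$-superseparable.
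\end{example}

The \emph{weight} of an element is $w(x)=v(x\mid\emptyset)$, and $w(S)=\sum_{x\in S}w(x)$. The \emph{overlap} of $x\notin S$ with $S$ is $\ov(x,S)=w(x)-v(x\mid S)$. By submodularity, it is non-negative and non-decreasing in $S$. Our algorithms use $p$-superseparability only through the inequality
\begin{equation}\label{eq:overlap}
\sum_{x\in X\setminus S}\ov(x,S)\le(p-1)\,v(S).
\end{equation}
This is trivial for $S=\emptyset$. For $S\neq\emptyset$, the terms with $x\in S$ in Definition~\ref{def:sep} add up to $\sum_{x\in S}v(\{x\})\ge v(S)$, and each remaining term is at least $\ov(x,S)$. Inequality~\eqref{eq:overlap} is preserved when elements are deleted from $X$.

We use two standard facts. The first is that $v(A\cup A')\le v(A)+w(A')$. The second is that for $\emptyset\ne A\subseteq S$ and each integer $0\le j\le|A|$,
\begin{equation}\label{eq:drop}
\text{some } D\subseteq A \text{ with } |D|=j \text{ satisfies }\quad v(S\setminus D)\ge\Big(1-\frac{j}{|A|}\Big)v(S).
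\end{equation}
To see this, order $S$ and charge each element its marginal value with respect to its predecessors. The charges are non-negative and sum to at most $v(S)$. By submodularity, removing $D$ costs at most the total charge of $D$. Now take the $j$ elements of $A$ with the smallest charges.

\begin{problem}
In each of the following problems we seek a feasible set $S\subseteq X$ that maximizes $v(S)$.
\begin{enumerate}
\item In \textsc{BestKSubset}, $S$ is feasible if $|S|\le K$.
\item In \textsc{BestIndependentSubset}, $S$ is feasible if it is independent in a matroid of rank $K$, given by an independence oracle.
\item In \textsc{BestBudgetedSubset}, the elements have non-negative costs and $S$ is feasible if its cost is within a given budget. Here $K$ is a given upper bound on the size of some optimal solution, for instance the largest size of a feasible set.
\end{enumerate}
\end{problem}

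We assume $1\le K\le n$. We denote by $S^*$ an optimal solution with $|S^*|\le K$, and we assume that $\OPT=v(S^*)$ is positive. A feasible set is \emph{$(1-\eps)$-approximate} if its value is at least $(1-\eps)\OPT$. Throughout, $p\ge2$ and $0<\eps<1/e$; a function that is $p$-superseparable for some $p<2$ is also $2$-superseparable. The quantities in~\eqref{eq:beta} then satisfy $L>\max\{e,p\}$ and $\beta\ge1$.

\section{Algorithms for Maximizing $p$-superseparable Functions}\label{sec:algorithms}

We begin with \textsc{BestKSubset}. Sort $X$ by non-increasing weight, and let $A_t$ consist of the first $\min\{n,K+\lfloor Lt\rfloor\}$ elements. The set $A_t$ is large enough to supply good substitutes for any $t$ elements that lie outside it. Hence, if many elements of $S^*$ appear late in the order, we need not guess them. If only a few do, the others can be guessed from a short list. Algorithm~\ref{alg:card} tries every way of balancing these two cases.

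\begin{algorithm}[ht]
\small
\SetKwInput{KwParameters}{Parameters}
\KwParameters{the function $v$, the size bound $K$, and the numbers $p$ and $\eps$.}
\For{$t\leftarrow\lfloor e\eps K\rfloor$ \KwTo $K$}{
  \ForEach{$G\subseteq A_{t+1}$ with $|G|=K-t$}{
    starting from $G$, add $t$ times a new element with the largest marginal value\;
  }
}
\Return{the best of the sets obtained}\;
\caption{A deterministic algorithm for \textsc{BestKSubset}.}\label{alg:card}
\end{algorithm}

We need two guarantees for the greedy steps. The first is the classical one~\cite{NWF}, and the second uses the averaging argument of~\cite{Sko}.

\begin{lemma}\label{lem:greedy}
Let $v$ be $p$-superseparable, let $t\ge1$ and $|G|=K-t$, and let $S$ be obtained from $G$ by $t$ greedy steps. Let $\mu$ be the largest weight outside $A_t$, with $\mu=0$ if $A_t=X$.
\begin{enumerate}
\item[(i)] If $|S^*\setminus G|\le t$, then $\OPT-v(S)\le(\OPT-v(G))/e$.
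\item[(ii)] In any case, $v(S)\ge v(G)+t\mu-\eps\OPT$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T\supseteq G$ be the set held before some step, so that $|T|\le K-1$ and $v(T)\le\OPT$.

For (i), we have $\sum_{x\in S^*\setminus G}v(x\mid T)\ge\OPT-v(T)$. The step therefore multiplies the gap to $\OPT$ by at most $1-1/t$, and $(1-1/t)^t\le1/e$.

Claim (ii) is trivial if $A_t=X$. Otherwise $|A_t\setminus T|\ge\lfloor Lt\rfloor+1\ge Lt$. By~\eqref{eq:overlap}, some $x\in A_t\setminus T$ has
\[
\ov(x,T)\le\frac{(p-1)\OPT}{Lt}=\frac{\eps\OPT}{t}.
\]
Since $w(x)\ge\mu$, the step gains at least $\mu-\eps\OPT/t$. Summing over the $t$ steps gives the claim.
\end{proof}

\begin{theorem}\label{thm:card}
For each non-negative, non-decreasing, submodular and $p$-superseparable function, Algorithm~\ref{alg:card} finds a $(1-\eps)$-approximate solution to \textsc{BestKSubset} in time $\lambda^K\poly(n)$, where
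\[
\lambda=e\cdot\max_{e\eps\le\delta\le1}(1+L\delta)^{1-\delta}.
\]
Moreover, $\lambda\le14\beta$, and $\lambda\le(1+o(1))L/\ln L$ as $L\to\infty$.
\end{theorem}
\begin{proof}
\emph{Approximation ratio.} By monotonicity we may assume $|S^*|=K$. Let $t$ be the smallest integer with $t\ge\lfloor e\eps K\rfloor$ and $|S^*\setminus A_{t+1}|\le t$. Clearly $t\le K$. If $t=0$, the algorithm examines $S^*$ itself, so assume $t\ge1$. Let $d=|S^*\setminus A_t|$, and let $\mu$ be as in Lemma~\ref{lem:greedy}.

Suppose first that $d\ge t$. Let $G$ consist of the first $K-t$ elements of $S^*$ in the sorted order. Since $|S^*\setminus A_{t+1}|\le t$, we have $G\subseteq A_{t+1}$, so the algorithm examines $G$. Since $d\ge t$, the other $t$ elements of $S^*$ lie outside $A_t$. Thus $v(G)\ge\OPT-t\mu$, and Lemma~\ref{lem:greedy}(ii) yields a set of value at least $(1-\eps)\OPT$.

Suppose now that $d<t$. The minimality of $t$ forces $t=\lfloor e\eps K\rfloor$. The set $S^*\cap A_t$ has $K-d$ elements and value at least $\OPT-d\mu$. By~\eqref{eq:drop}, it has a subset $G$ of size $K-t$ with
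\[
v(G)\ge g(\mu),\qquad\text{where}\quad g(y)=\frac{K-t}{K-d}\,(\OPT-dy).
\]
The algorithm examines this $G$. The function $g(y)$ is non-increasing, the function $g(y)+ty$ is non-decreasing, and $g(\OPT/K)=(1-t/K)\OPT$. If $\mu\le\OPT/K$, then $v(G)\ge(1-t/K)\OPT$, and by Lemma~\ref{lem:greedy}(i) the loss is at most $t\OPT/(eK)\le\eps\OPT$. If $\mu>\OPT/K$, then $v(G)+t\mu\ge\OPT$, and by Lemma~\ref{lem:greedy}(ii) the loss is again at most $\eps\OPT$.

\emph{Running time.} For $t=K$ there is only one set $G$. For $t<K$ put $\delta=(t+1)/K\in(e\eps,1]$. The number of sets $G$ is
\[
\binom{|A_{t+1}|}{K-t}\le n\binom{|A_{t+1}|}{(1-\delta)K}\le n\left(\frac{e(1+L\delta)}{1-\delta}\right)^{(1-\delta)K}\le n\lambda^K .
\]
Here the power is read as $1$ when $\delta=1$, and we used $(e/y)^y\le e$ for $0<y\le1$.

\emph{Estimates of $\lambda$.} Write $\ell=\ln L$. We have
\[
(1+L\delta)^{1-\delta}\le1+(L\delta)^{1-\delta}=1+\delta^{-\delta}\cdot L\delta e^{-\delta\ell},
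\]
and $\delta^{-\delta}\le e^{1/e}$. The function $\delta e^{-\delta\ell}$ attains its maximum $1/(e\ell)$ at $\delta=1/\ell$ and decreases afterwards. In the fine regime this gives $\lambda\le e+e^{1/e}\beta$. In the coarse regime $e\eps\ge1/\ell$, so $L\delta e^{-\delta\ell}\le e(p-1)L^{-e\eps}\le e\beta$ and $\lambda\le e+e^{2+1/e}\beta$. Both bounds are at most $14\beta$.

Finally, $\ln y\le y$ with $y=1/(\delta\ell)$ gives $\delta^{-\delta}\le e^{1/\ell+\delta\ln\ell}$. Maximizing $\delta e^{-\delta(\ell-\ln\ell)}$, we obtain
\[
\lambda\le e+\frac{e^{1/\ell}L}{\ell-\ln\ell}=(1+o(1))\frac{L}{\ln L}.\qedhere
\]
\end{proof}

We now turn to matroids. Here a heavy element need not be a legal substitute for a light one, so we use a different method. Consider a matroid $\calM$ on $X$ of rank at most $K$, together with a linear order on $X$. The \emph{greedy base} $B(Y)$ of $Y\subseteq X$ is obtained by scanning $Y$ in order and keeping each element that preserves independence. An element of $Y$ is kept exactly when it is not spanned by its predecessors in $Y$. Consequently,
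\begin{equation}\label{eq:base}
Y\subseteq Y'\quad\Longrightarrow\quad B(Y')\cap Y\subseteq B(Y).
\end{equation}
We write $\Pr_r$ and $\E_r$ when $R\subseteq X$ contains each element independently with probability $r$.

The basic step of Algorithm~\ref{alg:sample} is to draw a random set and take its greedy base. In the fine regime, repeating this step is the whole algorithm. In the coarse regime we also use two known polynomial-time algorithms for non-decreasing submodular functions. The first achieves ratio $1-1/e$ in expectation under a matroid constraint~\cite{CCPV}. The second achieves ratio $1-1/e$ under a knapsack constraint~\cite{Svi}. For a feasible set $G$, the procedure $\mathtt{Complete}(G)$ applies the appropriate algorithm to $v(G\cup\cdot)-v(G)$ under the residual constraint, and adds $G$ to the result. Its output is feasible and satisfies
\begin{equation}\label{eq:complete}
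\E\big[v(\mathtt{Complete}(G))\big]\ge v(T)-\frac{v(T)-v(G)}{e}\qquad\text{for every feasible }T\supseteq G.
\end{equation}

The algorithm has two tuning parameters. The number $\gamma\in(0,1/6]$ provides slack, and $\eta\in(0,\eps]$ is the part of the error spent on sampling. They determine
\begin{equation}\label{eq:params}
\delta=e(\eps-\eta),\quad \theta=1-\delta,\quad r=\frac{(1-3\gamma)\eta}{p-1},\quad q=1-(1-r)\,r^{(1-\gamma)\theta r},\quad z=\frac1\gamma\ln\frac2\gamma .
\end{equation}
Note that $0<\theta\le1$ and $0<r<q<1$.

\begin{algorithm}[ht]
\small
\SetKwInput{KwParameters}{Parameters}
\KwParameters{the function $v$, an ordered matroid $\calM$, and the numbers $K,p,\eps,\gamma,\eta$.}
\For{$i\leftarrow1$ \KwTo $\lceil 2\gamma^{-2}r^{-z-2}q^{-\theta K}\rceil$}{
  draw $R\subseteq X$, including each element independently with probability $q$\;
  \eIf{$\delta=0$}{record $B(R)$ if it is feasible\;}{record $\mathtt{Complete}(G)$ for every feasible $G\subseteq B(R)$\;}
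}
\Return{the best recorded set, or $\emptyset$ if there is none}\;
\caption{A randomized algorithm for matroid and knapsack constraints.}\label{alg:sample}
\end{algorithm}

The analysis rests on two lemmas, both valid for any order of $X$. The first shows that little is lost to overlaps when randomly chosen elements, arriving at rate $r$, displace elements of $S^*$.

\begin{lemma}\label{lem:perturb}
Let $v$ be $p$-superseparable and let $S=B(S^*\cup R)$. Then
\[
\E_r[v(S)]\ge\big(1-(p-1)r\big)\,\E_r\big[v(S\cap S^*)+w(S\setminus S^*)\big].
\]
\end{lemma}
\begin{proof}
Adding the elements of $S\setminus S^*$ one at a time and using submodularity, we get
\begin{equation}\label{eq:loss}
v(S)\ge v(S\cap S^*)+w(S\setminus S^*)-\sum_{x\in S\setminus S^*}\ov(x,S\setminus\{x\}).
\end{equation}
Fix $x\notin S^*$ and let $S_x=B(S^*\cup(R\setminus\{x\}))$. This set does not depend on whether $x\in R$. If $x\in S$, then $x\in R$, and $S\setminus\{x\}\subseteq S_x$ by~\eqref{eq:base}. If $x\notin R$, then $S_x=S$ and $x\notin S$. Therefore
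\begin{align*}
\E_r\big[\mathbf 1_{x\in S}\,\ov(x,S\setminus\{x\})\big]
&\le r\,\E_r[\ov(x,S_x)]\\
&=\frac{r}{1-r}\,\E_r\big[\mathbf 1_{x\notin R}\,\ov(x,S)\big]
\le\frac{r}{1-r}\,\E_r\big[\mathbf 1_{x\notin S}\,\ov(x,S)\big].
\end{align*}
Summing over $x$ and applying~\eqref{eq:overlap}, we see that the sum in~\eqref{eq:loss} has expectation at most $\frac{(p-1)r}{1-r}\E_r[v(S)]$. The lemma follows because
\[
\Big(1+\frac{(p-1)r}{1-r}\Big)^{-1}=1-\frac{(p-1)r}{1+(p-2)r}\ge1-(p-1)r.\qedhere
\]
\end{proof}

The second lemma shows that the algorithm, which samples at rate $q$ and does not know $S^*$, reaches these perturbed solutions often enough. A solution that requires skipping many elements is unlikely to be drawn, but it has correspondingly many perturbations. The value of $q$ is chosen to balance these two effects.

\begin{lemma}\label{lem:hit}
Let $\calG$ be a family of possible values of $S=B(S^*\cup R)$ with $\Pr_r[S\in\calG]\ge\gamma$. For each $T\in\calG$ fix a set $D_T\subseteq T\cap S^*$ of size $\lfloor\delta|T\cap S^*|\rfloor$. Then
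\[
\Pr\nolimits_q\big[\,T\setminus D_T\subseteq B(R)\text{ for some }T\in\calG\,\big]\ge\frac\gamma2\,r^{z+1}q^{\theta K}.
\]
\end{lemma}
\begin{proof}
As in~\cite{KKT}, we reveal $R$ lazily. We compute $S$ by scanning $X$, and we ask whether $x\in R$ only if $x\notin S^*$ and $x$ can be added to the current independent set. The answers determine $S$, and $S$ determines the questions and the answers. For a possible value $T$, let $k=|T\setminus S^*|$ be the number of positive answers and $u$ the number of negative ones. Then
\[
\Pr\nolimits_r[S=T]=r^k(1-r)^u,\qquad \Pr\nolimits_q[S=T]=q^k(1-q)^u .
\]

Define $Z(T)=(1-\gamma)ru-k$ and $a=\gamma(1-\gamma)$. Under $\Pr_r$, each question multiplies the running value of $e^{\gamma Z}$ by a factor whose conditional mean is
\[
re^{-\gamma}+(1-r)e^{ar}\le r(1-a)+\frac{1-r}{1-ar}=r(1-a)+1-\frac{r(1-a)}{1-ar}\le1 .
\]
There are at most $n$ questions, so $\E_r[e^{\gamma Z(S)}]\le1$. Markov's inequality gives $\Pr_r[Z(S)>z]\le e^{-\gamma z}=\gamma/2$. Hence $\calG'=\{T\in\calG: Z(T)\le z\}$ satisfies $\Pr_r[S\in\calG']\ge\gamma/2$.

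For $T\in\calG'$, let $E_T$ be the event that $S=T$ and $(T\cap S^*)\setminus D_T\subseteq R$. These events are disjoint. If $E_T$ occurs, then $T\setminus D_T\subseteq S\cap R\subseteq B(R)$ by~\eqref{eq:base}. The first condition in $E_T$ depends only on $R\setminus S^*$. The second concerns at most $\theta(K-k)+1$ elements of $S^*$. Using the definition of $q$, we obtain
\begin{align*}
\frac{\Pr_q[E_T]}{\Pr_r[S=T]}
&\ge q^{\theta(K-k)+1}\Big(\frac qr\Big)^{k}r^{(1-\gamma)\theta ru}\\
&=q^{\theta K+1}\Big(\frac qr\Big)^{\delta k}r^{\theta Z(T)}\;\ge\; q^{\theta K}r^{z+1}.
\end{align*}
Summing over $T\in\calG'$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:matroid}
For each non-negative, non-decreasing, submodular and $p$-superseparable function, Algorithm~\ref{alg:sample} finds a $(1-\eps)$-approximate solution to \textsc{BestIndependentSubset} with probability at least $1/2$. Its parameters can be chosen to give either of the following running times:
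\begin{enumerate}
\item[(a)] $\big(1+\frac{L}{(1-4\gamma)\ln L}\big)^K\poly(n,L)$ for any constant $\gamma\in(0,1/6]$, where the polynomial depends on $\gamma$;
\item[(b)] $(86\beta)^K\poly(n,L)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\calM$ be the given matroid, ordered by non-increasing weight. For every $R$, the set $S=B(S^*\cup R)$ is a heaviest independent subset of $S^*\cup R$. Hence $w(S\setminus S^*)\ge w(S^*\setminus S)\ge\OPT-v(S\cap S^*)$. We will use only the following weaker statement:
\begin{equation}\label{eq:guide}
\text{for every $R$, the set $S$ is feasible and }\; v(S\cap S^*)+w(S\setminus S^*)\ge(1-\gamma\eta)\OPT .
\end{equation}

\emph{Success probability.} By~\eqref{eq:guide} and Lemma~\ref{lem:perturb}, the variable $\OPT-v(S)$ is non-negative and has mean at most $(1-2\gamma)\eta\OPT$ under $\Pr_r$. Let $\calG$ consist of the possible values $T$ of $S$ with $v(T)\ge(1-(1-\gamma)\eta)\OPT$. By Markov's inequality,
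\[
\Pr\nolimits_r[S\in\calG]\ge1-\frac{1-2\gamma}{1-\gamma}\ge\gamma .
\]
By~\eqref{eq:drop}, we can choose the sets $D_T$ of Lemma~\ref{lem:hit} so that $v(T\setminus D_T)\ge(1-\delta)v(T)$.

Consider an iteration in which $T\setminus D_T\subseteq B(R)$ for some $T\in\calG$. If $\delta=0$, then $T\subseteq B(R)$. In fact $B(R)=T$ on the event $E_T$ counted in Lemma~\ref{lem:hit}, because $T$ is then a maximal independent subset of $S^*\cup R$. So the $(1-\eps)$-approximate set $T$ is recorded. If $\delta>0$, the algorithm completes $T\setminus D_T$. By~\eqref{eq:complete}, the result has expected value at least
\[
(1-\delta/e)\,v(T)\ge(1-\eps+\gamma\eta)\OPT .
\]
By Markov's inequality, it is $(1-\eps)$-approximate with probability at least $\gamma\eta/\eps\ge\gamma r$. In both cases an iteration succeeds with probability at least $\frac12\gamma^2r^{z+2}q^{\theta K}$. All iterations therefore fail with probability at most $1/e$.

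\emph{Running time.} Let $y=(1-\gamma)\theta r\ln(1/r)$. Then $q\ge1-e^{-y}\ge y/(1+y)$, so $1/q\le1+1/y$.

For (a), take $\eta=\eps$. Then $\delta=0$, each iteration takes polynomial time, $r=(1-3\gamma)/L$, and $y\ge(1-4\gamma)(\ln L)/L$. This gives the stated bound.

In the fine regime, (b) follows from (a) with $\gamma=1/6$. In the coarse regime take $\gamma=1/6$ and $\eta=1/(e\ln L)\le\eps$. Then $1/r=2e(p-1)\ln L$ lies between $L$ and $2L\ln L$. It follows that $y\ge\theta/(4e(p-1))$ and $1/q\le4ep/\theta$. An iteration takes time $2^K\poly(n)$, and $\theta=1-e\eps+1/\ln L$. The base of the running time is thus
\[
2q^{-\theta}\le8e\cdot\theta^{-\theta}\cdot p^{1/\ln L}\cdot p^{1-e\eps}\le8e^{2+1/e}\beta\le86\beta.\qedhere
\]
\end{proof}

The proof above never needed $\calM$ to be the constraint itself: any ordered matroid that satisfies~\eqref{eq:guide} will do. For a knapsack constraint we obtain one by the standard device of preferring cheap elements within classes of similar profit (see, e.g.,~\cite{DKS}).

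\begin{theorem}\label{thm:knap}
The guarantees of Theorem~\ref{thm:matroid} also hold for \textsc{BestBudgetedSubset}, with the running times multiplied by $(K+1)^{O(\sigma\log(K\sigma))}$, where $\sigma=1/\eps+\ln L$. For fixed $p$, $\eps$ and $\gamma$ this factor is $2^{o(K)}$.
\end{theorem}
\begin{proof}
Delete the elements whose cost exceeds the budget. Then $W=\max_x w(x)\le\OPT$. Choose $\gamma$ and $\eta$ as in the previous proof, and put $\xi=\gamma\eta/2$ and $J=\lceil\xi^{-1}\ln(K/\xi)\rceil$. For $1\le j\le J$ let
\[
X_j=\{x:(1-\xi)^jW<w(x)\le(1-\xi)^{j-1}W\}.
\]
The remaining elements form a class $X_0$, and have weight at most $\xi W/K$.

We try each of the at most $(K+1)^{J+1}$ vectors $(k_0,\dots,k_J)$ of non-negative integers with sum at most $K$. For each of them we run Algorithm~\ref{alg:sample} with the partition matroid that allows $k_j$ elements from $X_j$, ordered by non-decreasing cost. Feasibility and $\mathtt{Complete}$ refer to the budget. We return the best result. Since $1/\eta=O(\sigma)$, the number of runs is as claimed.

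It remains to verify~\eqref{eq:guide} for the run with $k_j=|S^*\cap X_j|$. The set $S=B(S^*\cup R)$ takes the $k_j$ cheapest elements of $(S^*\cup R)\cap X_j$ for every $j$. It costs no more than $S^*$, so it is feasible. The sets $S\setminus S^*$ and $S^*\setminus S$ have equally many elements in each class, so $w(S\setminus S^*)\ge(1-\xi)w(S^*\setminus S)-\xi W$. Hence
\[
v(S\cap S^*)+w(S\setminus S^*)\ge(1-\xi)\OPT-\xi W\ge(1-\gamma\eta)\OPT.\qedhere
\]
\end{proof}

\section{Optimality of the Algorithms}\label{sec:lower}

In this section we show that the base $\beta$ cannot be improved by more than a constant factor. It is enough to consider \textsc{BestKSubset}, which is a special case of the other two problems. The hard functions hide a good set $H$, and look symmetric unless a small query contains at least a prescribed number $m$ of its elements.

\begin{theorem}\label{thm:lower}
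Fix $p\ge2$, $0<\eps<1/e$ and $K\ge1$. Suppose that, for every non-negative, non-decreasing, submodular and $p$-superseparable function on at most $LK$ elements, a randomized algorithm makes at most $Q$ value queries and finds a $(1-\eps)$-approximate solution to \textsc{BestKSubset} with probability at least $1/2$. Then
\[
Q+1\ge\frac{1}{4L^2}\Big(\frac{\beta}{120}\Big)^K .
\]
\end{theorem}
\begin{proof}
\emph{Parameters.} Let
\[
\delta=\max\Big\{e\eps,\frac1{\ln L}\Big\}<1,\qquad c=\frac{e\eps}{\delta}\le1,\qquad \zeta=1+\frac{p-1}{c}=1+\frac{L\delta}{e}.
\]
Then $2\le\zeta\le L$. In the coarse regime $\zeta^{1-\delta}=\beta$, and in the fine regime $\zeta^{1-\delta}\ge\zeta L^{-\delta}=\zeta/e\ge\beta/e^2$. Put $t=\lceil\delta K\rceil+1$ and $m=K-t\ge(1-\delta)K-2$. Since $16e^2<120$, it suffices to show that
\begin{equation}\label{eq:goal}
Q+1\ge\frac{\zeta^m}{4\cdot16^K}.
\end{equation}
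This is trivial if $m\le0$. Otherwise let $n=\lfloor\zeta m\rfloor\le LK$. By Bernoulli's inequality,
\begin{equation}\label{eq:binom}
\binom nm\ge\Big(\frac nm\Big)^m\ge\zeta^m\Big(1-\frac1{\zeta m}\Big)^m\ge\frac{\zeta^m}{2}.
\end{equation}
If $n<K$, this implies $\zeta^m\le2^K$, and~\eqref{eq:goal} is again trivial. So assume $n\ge K$, and let $|X|=n$.

\emph{The functions.} For an integer $b$ define
\[
\psi(b)=\begin{cases}1& b<0,\\ (1-1/t)^{\min\{b,t\}}& 0\le b<2t,\\ 0& b\ge2t,\end{cases}
\qquad\qquad \phi(b)=\frac1t\sum_{j\ge b}\psi(j).
\]
Both functions are non-negative and non-increasing. Explicitly, $\phi(b)$ equals $1-b/t$ for $b\le0$, equals $(1-1/t)^b$ for $0\le b\le t$, equals $(2-b/t)(1-1/t)^t$ for $t\le b\le2t$, and vanishes afterwards. In particular, $\phi(b)\le\psi(b)$ for $b\ge0$.

For $H\subseteq X$ with $|H|\le K$, put $a(S)=\max\{0,|S\cap H|-m\}\le t$ and $b(S)=|S|-m-a(S)$. Define
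\[
h_H(S)=K-\big(t-a(S)\big)\,\phi(b(S)),\qquad v_H(S)=(1-c)|S|+c\,h_H(S).
\]
If $|S|\le m$, then $v_H(S)=h_H(S)=|S|$. Adding $x\notin S$ increases exactly one of $a(S)$ and $b(S)$ by one, and
\[
h_H(x\mid S)=\begin{cases}
(1-a(S)/t)\,\psi(b(S)) & \text{if } x\notin H,\\
\psi(b(S)) & \text{if } x\in H \text{ and } |S\cap H|<m,\\
\phi(b(S)) & \text{if } x\in H \text{ and } |S\cap H|\ge m.
\end{cases}
\]
Each of the three expressions is non-increasing in $S$. In the third case $b(S)\ge0$, so passing from the second case to the third cannot increase the marginal value either. All marginal values lie in $[0,1]$. Thus $h_H$ and $v_H$ are non-negative, non-decreasing and submodular.

We check Definition~\ref{def:sep} for $v_H$. All singletons have value $1$. If $|S|<m$, the sum in the definition equals $|S|=v_H(S)$. If $|S|\ge m$, then $v_H(S)\ge(1-c)|S|+cm\ge m$. As $cn\le(p-1+c)m$, the sum is at most
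\[
|S|+c(n-|S|)\le\big((1-c)|S|+cm\big)+(p-1)m\le p\cdot v_H(S).
\]

\emph{Hiding the optimum.} Let $|H|=K$, so that $v_H(H)=K$. Say that $S$ \emph{detects} $H$ if $|S|\le K+2t$ and $|S\cap H|\ge m$. If $S$ does not detect $H$, then $v_H(S)=v_\emptyset(S)$. Indeed, either $a(S)=0$, or $b(S)\ge|S|-K>2t$ for both functions. Moreover, $t\phi(t)=(t-1)(1-1/t)^{t-1}>\delta K/e$. So a set with $|S|\le K$ that does not detect $H$ has
\[
v_H(S)=v_\emptyset(S)\le K-c\,t\phi(t)<(1-\eps)K.
\]

Fix the random choices of the algorithm and run it on $v_\emptyset$. Its queries and its output form at most $Q+1$ sets. If none of them detects $H$, then the run on $v_H$ is identical, and it fails. Now draw $H$ uniformly among the $K$-subsets of $X$. A given $m$-set lies in $H$ with probability $\binom Km/\binom nm$, and a set of size at most $K+2t$ has at most $\binom{K+2t}{m}$ subsets of size $m$. A union bound, averaged over the random choices of the algorithm, gives
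\begin{equation}\label{eq:final}
Q+1\ge\frac{\binom nm}{2\binom Km\binom{K+2t}{m}} .
\end{equation}
The two binomial coefficients in the denominator have product at most $2^K\cdot2^{3K}$. Together with~\eqref{eq:binom}, this proves~\eqref{eq:goal}.
\end{proof}

For fixed $p$ and small $\eps$, the bounds are much closer than the constants $14$ and $120$ suggest. Take $K$-th roots in~\eqref{eq:final}, let $K\to\infty$, and then let $\eps\to0$. Since $\delta\to0$, the denominator contributes $1+o(1)$. By Stirling's formula, the numerator contributes $(1+o(1))\,e\zeta^{1-\delta}=(1+o(1))L/(e\ln L)$. For all three problems, the optimal base therefore lies between $(1/e-o(1))L/\ln L$ and $(1+o(1))L/\ln L$.

\section{Applications of the Algorithms}\label{sec:applications}

\subsection{Covering, Item Selection and Matching Problems}

Our algorithms make no assumption beyond those of~\cite[Theorem~1]{Sko}, so they apply wherever that theorem does. Besides the functions of Example~\ref{ex:cover}, Skowron~\cite[Section~4]{Sko} shows that two further objectives are non-decreasing, submodular and $p$-superseparable. The first is the total satisfaction of agents who approve $p$ items each and aggregate their utilities by a non-negative, non-increasing ordered weighted average. It includes the Chamberlin--Courant rule and Proportional Approval Voting. The second is the weight of a best assignment of agents to the selected items, when items have capacities and each agent is adjacent to at most $p$ items. It includes the Monroe rule with $p$-approval ballots.

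\begin{corollary}
For these two objectives, and for \textsc{MaxWeightCover} with frequencies at most $p$, a $(1-\eps)$-approximate set of $K$ items can be found deterministically with $(14\beta)^K\poly(n)$ evaluations of the objective. Under a matroid constraint or a budget on the items, the bounds of Theorems~\ref{thm:matroid} and~\ref{thm:knap} apply.
\end{corollary}

In elections, a matroid can express upper quotas for disjoint or nested groups of candidates, and a budget models the selection of projects with different prices. Theorem~\ref{thm:lower} concerns oracle access, so it does not exclude faster algorithms for these explicitly given objectives.

\subsection{Cut Problems}

When $\delta=0$, Algorithm~\ref{alg:sample} does not call $\mathtt{Complete}$, and its analysis does not use~\eqref{eq:drop}. Monotonicity then serves only to make the weights non-negative. An element of negative weight belongs to no optimal solution and can be deleted. Hence bound~(a) in Theorems~\ref{thm:matroid} and~\ref{thm:knap} holds for every non-negative submodular function that satisfies~\eqref{eq:overlap}.

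For example, let $v(S)$ be the weight of the edges leaving $S$ in a graph with non-negative edge weights. Then $\ov(x,S)$ is twice the weight of the edges between $x$ and $S$, so~\eqref{eq:overlap} holds with $p=3$.

\begin{corollary}
Under a matroid constraint of rank $K$ on one side of the cut, weighted \textsc{MaxCut} has a randomized $(1-\eps)$-approximation algorithm with running time $O\big(\frac{1}{\eps\ln(1/\eps)}\big)^K\poly(n,1/\eps)$.
\end{corollary}

\section{Conclusions}

We have shown that the optimal base of an FPT approximation scheme for $p$-superseparable functions is $\Theta(\beta)$, for all $p\ge2$ and $0<\eps<1/e$. Up to a constant factor, this base is the same for cardinality, matroid and knapsack constraints.

Two questions remain. The first is the exact leading constant, which for fixed $p$ and $\eps\to0$ we have located within a factor of $e$. The second is whether the base $O(\beta)$ can be attained deterministically under matroid and knapsack constraints.

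\end{document}
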